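# Linear storage capacity by dilution: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that deleting bonds from a perceptron with $N$ fixed random weights suffices to store a number of patterns proportional to $N$. It covers every concentration $0<c<1$, every stability and every input distribution of zero mean and unit variance, and it treats all choices of the outputs at once. The bonds are selected in a single pass that keeps a sum of inverse squares below a fixed bound.

## 1. Introduction

A network can be trained without adjusting any synapse, by deciding only which synapses survive. López and Kinzel [1] studied this form of learning for the perceptron. Their central result is that dilution alone stores of the order of $N$ patterns without error, whether the outputs are random or come from a teacher. They obtained it from a replica calculation supported by enumerations of small systems.

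Rigorous work has concentrated on the related perceptron with weights $\pm1$ and no prescribed concentration. Kim and Roche [2] proved that its capacity is positive by a majority rule in many stages; see also Talagrand [3]. Li, Schramm and Zhou [4] analyse a linear program by Gaussian comparison and round its solution by repeated partial colouring. Benedetti et al. [5] use an exponential potential and Jo and Lee [6] a stochastic control. Both then need a second phase to repair the patterns left behind.

The closest argument to ours is that of Bansal and Spencer [7], who balance random $\pm1$ vectors with an inverse-power potential. They sort the coordinates into classes and apply a Littlewood–Offord inequality and a drift theorem for Markov chains. Such potentials, and the idea of advancing a barrier in small steps, go back to Batson, Spielman and Srivastava [8]; see [9, 10] for related methods. Discarding the steps that would leave a safe region appears in [11].

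Here we exploit the fact that in a diluted network any group of bonds can be thrown away at no cost. The potential then never has to increase, and no pattern is ever left behind. We need no rounding, no repair phase, no decomposition into scales and no drift theorem. The probability estimates are Markov's and Chebyshev's inequalities and a union bound.

We prove the linear storage law of [1] in the full generality of that model. We do not prove the replica values of the capacity, such as the maximum $\alpha_c\approx0.59$, which remain predictions, and our constants are far smaller. The corresponding value for $\pm1$ weights required a long computer-assisted proof [12–14]. We obtain the exact capacity only in a limit of large stability.

Section two defines the model and contains the entire proof of the storage theorem. The remaining sections are complements. Section three treats a teacher and shows that the order $N$ cannot be improved. Section four deals with the Hebb-like rule of [1] and with large stabilities.

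## 2. The model and the storage of input–output pairs

The inputs $\xi_i^\mu$ $(i\le N,\ \mu\le p)$ are independent and identically distributed with zero mean and unit variance. The weights $J_i$ are independent of each other and of the inputs. The $|J_i|$ have a common distribution, normalized by $\langle J^2\rangle=1$, where brackets denote averages. This includes binary and Gaussian weights.

A dilution vector $(c_i)\in\{0,1\}^N$ stores the outputs $s^\mu=\pm1$ with stability $\kappa\ge0$ if

$$
\frac{s^\mu}{\sqrt N}\sum_{i=1}^N c_iJ_i\xi_i^\mu\ \ge\ \kappa\qquad(\mu=1,\dots,p). \tag{1}
$$

It has concentration $c$ if it keeps exactly $\lfloor cN\rfloor$ bonds. The capacity $\alpha_c(c,\kappa)$ is the supremum of those $\alpha$ for which, with $p=\lfloor\alpha N\rfloor$, such a vector exists with probability tending to one. At $c=0$ and $c=1$ there is nothing to choose. For all other concentrations the following holds.

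**Theorem.** *Let $0<c<1$. There are constants $m$, $C$, $N_0$, depending only on $c$ and the two distributions, such that for $N\ge N_0$ the following event has probability at least $1-2^{\,p-\lfloor N/m\rfloor}$. For every choice of the outputs and every integer $1\le K\le cN$, some dilution vector with exactly $K$ bonds satisfies*

$$
s^\mu\sum_{i=1}^N c_iJ_i\xi_i^\mu\ \ge\ \frac{K}{m\sqrt p}-C\sqrt p\qquad(\mu=1,\dots,p). \tag{2}
$$

*In particular, however the outputs are generated,*

$$
\alpha_c(c,\kappa)\ \ge\ \frac{b^2}{(1+\kappa)^2}>0,\qquad b=\min\Big(\frac{c}{2m},\frac1C\Big). \tag{3}
$$

To deduce (3), take $K=\lfloor cN\rfloor\ge cN/2$ and $p\le b^2N/(1+\kappa)^2$. The right side of (2) is then at least $(1+\kappa)\sqrt N-\sqrt N$. The exceptional probability is exponentially small in $N$, because $p\le N/2m$.

For the proof of (2) we first fix the outputs. Bond $i$ contributes the vector $a_i=(s^\mu J_i\xi_i^\mu)_{\mu\le p}$ to the left side of (2). These vectors are independent, with zero mean and identity covariance. We write $\mathbf 1=(1,\dots,1)\in\mathbb R^p$.

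**Safe vectors.** We shall follow the distances $d_\mu$ of the $p$ local fields from a common barrier below them. Let $0<\varepsilon<1$, to be fixed later. Call $d\in\mathbb R^p$ *safe* if all $d_\mu>0$ and

$$
U(d)=\sum_\mu d_\mu^{-2}\le\varepsilon^2 .
$$

For safe $d$ define a unit vector $e$ and a norm by

$$
e_\mu=\frac{d_\mu^{-3}}{W},\qquad 
\|x\|_d^2=\sum_\mu\Big(d_\mu^{-2}+\frac{d_\mu^{-4}}{W}\Big)x_\mu^2,\qquad 
W=\Big(\sum_\mu d_\mu^{-6}\Big)^{1/2}.
$$

Note that $|x_\mu|\le d_\mu\|x\|_d$. By Cauchy–Schwarz, $\sum_\mu d_\mu^{-4}=\sum_\mu d_\mu^{-1}d_\mu^{-3}\le\varepsilon W$. Hence, whatever the value of $p$,

$$
\big\langle\|a_i\|_d^2\big\rangle=\|\mathbf 1\|_d^2\le\varepsilon^2+\varepsilon\le2\varepsilon . \tag{4}
$$

We claim that

$$
d\ \text{safe},\quad e\cdot x\ge1,\quad\|x\|_d\le\tfrac12\quad\Longrightarrow\quad d+x\ \text{safe}. \tag{5}
$$

Indeed $|x_\mu|\le d_\mu/2$, so $d+x$ is positive. For $u\ge-\frac12$,

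$$
\frac1{(1+u)^2}=1-2u+u^2\Big(\frac2{1+u}+\frac1{(1+u)^2}\Big)\le1-2u+8u^2 .
$$

Put $u=x_\mu/d_\mu$, multiply by $d_\mu^{-2}$ and sum. This gives $U(d+x)-U(d)\le W(-2\,e\cdot x+8\|x\|_d^2)\le0$, which proves (5).

**The gain from one bond.** There is a $\gamma>0$, depending only on the two distributions, such that every unit vector $e$ satisfies

$$
\big\langle\max(e\cdot a_i,0)\big\rangle\ge\gamma . \tag{6}
$$

To see this, choose $t>0$ with $|\langle\exp(\mathrm iu\xi)\rangle|\le\exp(-u^2/4)$ for $|u|\le t$. This is possible because the characteristic function of an input is $1-u^2/2+o(u^2)$. For $Z=\sum_\mu e_\mu s^\mu\xi_i^\mu$, independence gives

$$
t\,\langle|Z|\rangle\ \ge\ \big|1-\langle\exp(\mathrm itZ)\rangle\big|\ \ge\ 1-\exp(-t^2/4).
$$

Since $e\cdot a_i=J_iZ$ has zero mean, the left side of (6) equals $\frac12\langle|J|\rangle\langle|Z|\rangle$, and (6) follows.

**The dilution rule.** Choose an integer $\ell\ge2$ with $(1-1/\ell)^2>c$ and put $\delta=4^{-\ell}$. Then choose a multiple $m>2\ell/\gamma$ of $\ell$, and finally $\varepsilon$, so that

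$$
\frac{m}{(\gamma m/\ell-2)^2}\le\frac\delta2,\qquad 4m\sqrt{2\varepsilon}=\frac\delta2 . \tag{7}
$$

Divide the bonds into $n=\lfloor N/m\rfloor$ blocks of size $m$ and remove any left over. Start from the safe vector $d=(\sqrt p/\varepsilon)\mathbf 1$ and treat the blocks in turn, with $e$ computed from the current $d$.

Among the first $m/\ell$ bonds of the block, remove those with $e\cdot a_i<0$. Let $v$ be the sum of the $a_i$ over all bonds of the block that remain. Call the block *good* if

$$
e\cdot v\ge2\qquad\text{and}\qquad\sum_{i\in\text{block}}\|a_i\|_d\le\tfrac14 . \tag{8}
$$

If the block is bad, remove all of it and leave $d$ unchanged. If it is good, keep its remaining bonds and raise the barrier by $1/\sqrt p$:

$$
d\ \longrightarrow\ d+v-\mathbf 1/\sqrt p . \tag{9}
$$

The new vector is safe by (5) and (8), because $e\cdot\mathbf 1/\sqrt p\le1$ and $\|\mathbf 1/\sqrt p\|_d\le\sqrt{2\varepsilon}\le\frac14$.

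**Most blocks are good.** Condition on the earlier blocks, which determine $d$. Then $e\cdot v$ is a sum of $m$ independent terms of variance at most one, and by (6) its mean is at least $\gamma m/\ell$. By Chebyshev's inequality and (7), the first condition in (8) fails with probability at most $\delta/2$. By Markov's inequality, (4) and (7), so does the second.

Any $k$ specified blocks are therefore all bad with probability at most $\delta^k$. Summing over sets of blocks, the probability of $n/\ell$ or more bad blocks is at most $2^n\delta^{n/\ell}=2^{-n}$. Now sum over the $2^p$ choices of the outputs. With probability at least $1-2^{p-n}$, for each of these choices the rule keeps at least $(1-1/\ell)^2mn$ bonds. This exceeds $cN$ for large $N$.

**The local fields.** Retain only the first $K$ of these bonds, and let the last one lie in the $(j+1)$th good block. Then $j\ge K/m-1$. Let $d$ be the safe vector just before this block, and let $x$ be the sum of the $a_i$ retained from it. By (8), $\|x\|_d\le\frac14$, so $d+x$ has positive components. By (9),

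$$
d+x=\sum_ic_ia_i+\Big(\frac{\sqrt p}{\varepsilon}-\frac{j}{\sqrt p}\Big)\mathbf 1 .
$$

Every component of $\sum_ic_ia_i$ thus exceeds $(K/m-1)/\sqrt p-\sqrt p/\varepsilon$. This gives (2) with $C=1+1/\varepsilon$ and completes the proof. $\square$

The capacity stays positive even if $\langle J^2\rangle=\infty$. Choose $L$ so large that $\rho=\Pr(|J|\le L)>c$ and $\Pr(0<|J|\le L)>0$, and remove all weights with $|J_i|>L$. After rescaling, apply the theorem to the remaining $(\rho+o(1))N$ bonds, with a concentration strictly between $c/\rho$ and $1$ and with $K=\lfloor cN\rfloor$.

## 3. Outputs from a teacher

Let $s^\mu=\operatorname{sgn}(\vec B\cdot\vec\xi^{\,\mu})$. Such outputs depend on the inputs, but the theorem holds for all outputs simultaneously. Hence (3) applies to every teacher, whatever its initial overlap $R_0$ with $\vec J$.

To show that the capacity is finite, we make the annealed estimate of [1] rigorous. From now on $(\vec B,\vec J)$ is independent of the inputs, $\vec B^2=N$ and $\max_i|B_i|=o(\sqrt N)$. For sequences of unit vectors $\vec x,\vec y\in\mathbb R^N$ whose largest components tend to zero,

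$$
\Pr\big[\operatorname{sgn}(\vec x\cdot\vec\xi\,)\ \vec y\cdot\vec\xi\ge0\big]=1-\frac1\pi\arccos(\vec x\cdot\vec y)+o(1), \tag{10}
$$

$$
\big\langle\operatorname{sgn}(\vec x\cdot\vec\xi\,)\ \vec y\cdot\vec\xi\,\big\rangle=\sqrt{2/\pi}\ \vec x\cdot\vec y+o(1). \tag{11}
$$

Both formulas are exact for Gaussian inputs. In general, along any subsequence on which $\vec x\cdot\vec y$ converges, the pair $(\vec x\cdot\vec\xi,\ \vec y\cdot\vec\xi\,)$ becomes Gaussian by Lindeberg's central limit theorem. Bounded second moments justify the limit in (11). As the sequences are arbitrary, the errors are uniform, given a bound $o(1)$ on the components.

Take $\vec x=\vec B/\sqrt N$, let $\vec y$ be the unit vector along $(c_iJ_i)$, and write $R=\vec x\cdot\vec y$. Assume $\Pr(J=0)=0$ and choose $\tau>0$ with $\Pr(|J|<\tau)<c/2$. With probability tending to one, fewer than $cN/2$ weights have $|J_i|<\tau$, and $\max_i|J_i|=o(\sqrt N)$ since $\langle J^2\rangle=1$. Then (10) holds uniformly over all dilution vectors of concentration $c$.

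By Cauchy–Schwarz, $R^2\le N^{-1}\sum_ic_iB_i^2$. Thus $R\le r$ for a constant $r<1$ whenever every set of $(1-c)N$ sites carries a fixed fraction of $\vec B^2$. For a binary teacher one can take $r=\sqrt c$. For a Gaussian teacher the condition holds with probability tending to one, by the counting argument just used for $\vec J$.

Given such $\vec J$ and $\vec B$, the mean number of solutions of (1) is at most

$$
\binom N{\lfloor cN\rfloor}\Big(1-\frac1\pi\arccos r+o(1)\Big)^p .
$$

It follows that

$$
\alpha_c(c,\kappa)\le\frac{c\ln c+(1-c)\ln(1-c)}{\ln\big(1-\frac1\pi\arccos r\big)} . \tag{12}
$$

For independent unbiased random outputs each pattern is stored with probability at most $\frac12+o(1)$, so (12) holds with $r=0$. That bound vanishes as $c\to0$ and as $c\to1$. In both settings the number of storable patterns is exactly of order $N$.

## 4. The Hebb-like rule and large stabilities

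Throughout this section $|J_i|=1$, $K=\lfloor cN\rfloor$ and $p=\lfloor\alpha N\rfloor$. The rule of [1] keeps the $K$ bonds with the largest values of $J_iY_i$, where $Y_i=(\sqrt N/p)\sum_\mu s^\mu\xi_i^\mu$ are the Hebb couplings. For a teacher as in section three, the overlap is $R=\sum_ic_iJ_iB_i/\sqrt{KN}$. By (10) the generalization error is $\frac1\pi\arccos R+o(1)$.

Let $R_{\max}$ be the largest overlap attainable with $K$ bonds, reached by $(c_i^*)$. We show that

$$
\limsup_{N\to\infty}\ \langle R_{\max}-R\rangle\le\sqrt{\frac{\pi}{2c\alpha}}\,, \tag{13}
$$

so the rule generalizes optimally as $\alpha\to\infty$, as found in [1].

Fix $\vec J$ and $\vec B$ and put $\Delta_i=Y_i-\sqrt{2/\pi}\,B_i$. Apply (11) with $y_i=\pm1/\sqrt N$, the sign being that of $\langle\Delta_i\rangle$. This gives $\sum_i|\langle\Delta_i\rangle|=o(N)$. Each $\Delta_i$ has variance at most $N/p$, so $\sum_i\langle|\Delta_i|\rangle\le N(\alpha^{-1/2}+o(1))$. By the definition of the rule, $\sum_i(c_i^*-c_i)J_iY_i\le0$. Therefore

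$$
\sqrt{2/\pi}\,\sqrt{KN}\,(R_{\max}-R)\le\sum_i|\Delta_i| ,
$$

and (13) follows.

Finally, the method of section two gives the exact capacity when the stability is large. Let $\mathrm H$ be the standard Gaussian tail function, and put $h=\mathrm H^{-1}(c)$ and $g(c)=\exp(-h^2/2)/\sqrt{2\pi}$. For Gaussian inputs and random outputs,

$$
\lim_{\kappa\to\infty}\kappa^2\alpha_c(c,\kappa)=g(c)^2 . \tag{14}
$$

Here the $a_i$ are standard Gaussian vectors. For the upper bound, add the $p$ inequalities (1) and put $X_i=\mathbf 1\cdot a_i/\sqrt p$. By the law of large numbers, with probability tending to one any solution satisfies

$$
\kappa\sqrt{Np}\le\sum_ic_iX_i\le Kh+\sum_i\max(X_i-h,0)=N\big(g(c)+o(1)\big).
$$

For the lower bound fix $c<c'<1$ and choose $\ell$ with $(1-1/\ell)^2c'>c$. Put $G=(1-1/\ell)\,m\,g(c')$ and make three changes to the dilution rule.

- Test every bond of the block, and remove it if $e\cdot a_i<\mathrm H^{-1}(c')$.
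- Replace the first condition in (8) by the requirements that $e\cdot v\ge G+1$ and that between $(1-1/\ell)c'm$ and $(1+1/\ell)c'm$ bonds remain.
- In (9), raise the barrier by $G/\sqrt p$.

Given the earlier blocks, the $e\cdot a_i$ are independent standard Gaussians. Each bond survives with probability $c'$ and contributes on average $g(c')$ to $e\cdot v$. For large $m$ the new requirements therefore fail with probability at most $\delta/2$. With $\varepsilon$ as in (7) we have $G\sqrt{2\varepsilon}\le m\sqrt{2\varepsilon}\le\frac14$, so (5) still applies.

The rest of the proof is unchanged, except that now $j\ge K/[(1+1/\ell)c'm]-1$. It yields the stability

$$
\frac{\theta}{\sqrt\alpha}-\frac{\sqrt\alpha}{\varepsilon}-o(1),\qquad\theta=\frac{\ell-1}{\ell+1}\,\frac{c}{c'}\,g(c').
$$

If $\alpha=(\theta'/\kappa)^2$ with $0<\theta'<\theta$, this exceeds $\kappa$ once $\kappa$ is large. Letting $\ell\to\infty$ and then $c'\to c$ proves (14).

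Equation (14) is the analogue of the law $2/(\pi\kappa^2)$ for $\pm1$ weights [4]. In terms of the normalized stability $A=\kappa/\sqrt c$ it reads $\alpha_c\sim g(c)^2/(cA^2)$. López and Kinzel derived this same function, which peaks near $c=0.27$, for their Hebb-like rule with a learning error $\mathrm H(A)$. For large $A$ it is thus attained with no errors at all.

## 5. Conclusion

Dilution stores linearly many patterns at every intermediate concentration and every stability. The proof uses one invariant, $\sum_\mu d_\mu^{-2}\le\varepsilon^2$, which most blocks of bonds preserve while the barrier rises. Since the other blocks are simply deleted, second moments suffice for an exponentially small failure probability. That in turn covers all outputs, including those of a teacher. A proof of the zero-entropy curves of [1] at finite stability is not reached by this argument.
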